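# Regression with Self-Censored Covariates and No Fully Observed Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Units often withhold a covariate because of its value. Complete-case regression tolerates this behavior, but it is unavailable when every unit is incomplete. We show that regression coefficients can still be recovered, without instruments, completeness conditions, or a model for the covariates. We assume that the outcome is always observed and that its conditional mean is correctly specified and unaffected by missingness. Missingness may combine an arbitrary unknown exogenous pattern with independent reporting decisions, whose unknown probabilities depend on the value concerned and are bounded away from zero.

If each term of the regression function involves at most $d$ covariates, the function is identified whenever every set of $3d$ covariates is sometimes observed together. The number $3d$ cannot be lowered in general. For linear regression, identification for all covariate distributions requires every triple. Under boundedness and smoothness conditions, a ridge estimator converges at the inverse square root of the smallest overlap, which is optimal for linear regression. A debiased version gives asymptotically valid Wald intervals. For logistic and Poisson regression, polynomially many observations suffice when covariates are bounded, coefficients are $\ell_1$-bounded, reporting probabilities are smooth, and there is no exogenous pattern. That estimator minimizes a nonconvex criterion.

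**Keywords:** Missing Not at Random, Self-Censoring, Imputation, Identification, Method of Moments, Logistic Regression

## 1 Introduction

Whether a covariate is recorded often depends on what the record would say. A firm with high emissions may not disclose them, and a respondent with a high income may skip the income question. This mechanism is called self-censoring.

Researchers have two main defenses against missing covariates. The first is complete-case analysis. If the conditional mean is correctly specified, it is consistent however missingness depends on the covariates (Little, 1992). However, complete units are rare when covariates are numerous, and absent when no source covers all of them. The second is to estimate each component of the moment condition from the units that observe it. Duan and Pelger (2026) develop this approach with debiased imputations and show that linear regression then needs only pairs of jointly observed covariates. Their result assumes exogenous missingness. Their treatment of endogenous missingness uses fully observed units and selection on always-observed variables.

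This paper studies the case in which both defenses fail. The reporting probabilities and the covariance matrix of the covariates are then generally unidentified. We show that the regression function is nevertheless identified, and we determine how much overlap this takes.

The key idea is to choose imputations for which the choice of weights no longer matters. We form residuals in which a few covariates take their true values and the rest are imputed. We require these residuals to have mean zero under every weighting of the covariates held at their true values. Such imputations always exist. The unknown inverse reporting probabilities are among the weightings, and an inclusion–exclusion identity then cancels all imputed terms.

For a correctly specified regression with $L$ covariates and interactions of order at most $d$, the conclusions are as follows.

| Probability of observing the covariates in a set $A$ | Covariates to be observed together |
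|---|---|
| Constant (Duan and Pelger, 2026) | $2d$ suffice |
| Constant times an unknown positive function of each value in $A$ | $3d$ suffice, and $3d-1$ can fail |
| Unknown joint function of the values in $A$ | $L-1$ can fail, even for $d=1$ |

Under boundedness and smoothness conditions, we add convergence rates and confidence intervals. We also treat logistic and Poisson regression, which have interactions of every order. There, under independent reporting and the bounds in Assumption 4, a second identity gives polynomial sample complexity even when complete units are exponentially rare.

Section 2 explains the idea in a linear example. Section 3 gives the model and estimator, and Section 4 the theory. Section 5 covers logistic and Poisson regression, and Section 6 concludes. All proofs are in the Appendix.

### 1.1 Related Literature

Our work connects three lines of research. The first is inference with imputed covariates (Robins, Rotnitzky, and Zhao, 1994; Berrett, 2024; Zhao and Candès, 2025; Xu, Testa, Lei, and Roeder, 2025; Duan and Pelger, 2026). It allows misspecified regressions and pursues efficiency, but does not cover unknown self-censoring. We require correct specification and make no efficiency claim. Averaging each moment component over its own set of units is taken from Duan and Pelger. Our inclusion–exclusion coefficients are those of anchored decompositions (Kuo, Sloan, Wasilkowski, and Woźniakowski, 2010), and Xu et al. use a related expansion.

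The second concerns self-censoring. Brown (1990) studies normal data, and Mohan, Thoemmes, and Pearl (2018) study linear structural models. The closest identification result is that of Li, Miao, Shpitser, and Tchetgen Tchetgen (2023). Their model and ours both contain independent self-censoring. They identify the full distribution using complete cases and a completeness condition. Li, Miao, and Tchetgen Tchetgen (2023) identify a mean without completeness by assuming that a representer equation has a solution. We follow that strategy, but the regression structure guarantees a solution. Inference on a functional of a nonunique solution is due to Santos (2011), Severini and Tripathi (2012), and Bennett et al. (2022). Our debiasing step adapts their ideas, using the kernel moment criteria of Muandet, Jitkrittum, and Kübler (2020).

The third concerns sample complexity. Goel, Kane, and Klivans (2019) estimate exponentials of linear indices by products of coordinatewise corrections, a device we use in Section 5. Choudhury, Verchand, Samworth, and Pananjady (2026) give a computationally efficient estimator and minimax bounds for logistic regression. Both papers assume missingness completely at random. In contrast, Caramanis, Kalavasis, and Kouridakis (2026) show that accurate linear regression needs exponentially many observations when a fraction of units is masked by an unrestricted mechanism. To our knowledge, neither the $3d$ overlap law nor a polynomial bound for logistic regression under unknown self-censoring has been published.

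## 2 Illustrative Example

### 2.1 Simple Setup

Let $W_l=1$ if covariate $l$ is observed and $W_l=0$ otherwise, and suppose that $\mathbb E[Y\mid X,W]=X^\top\theta_0$. Given $X$, the $W_l$ are independent with unknown probabilities $p_l(X_l)\in[1/4,3/4]$. For $B\subseteq[L]$, write $W_B=\prod_{l\in B}W_l$ and $p_B=\prod_{l\in B}p_l(X_l)$.

### 2.2 Naive Approaches and Limitations

Complete-case analysis retains an expected fraction of at most $(3/4)^L$ of the sample.

Estimating each entry of the normal equations from its available units is inconsistent. For example, let the $X_l$ be independent uniform signs, $\theta_0=\mathbf 1_L$, $p_l(1)=3/4$, and $p_l(-1)=1/4$. The off-diagonal Gram entries converge to $1/4$, so each estimated coefficient converges to $4/(L+3)$.

Inverse probability weighting requires $p_l$, which need not be identified. If $X_l$ is independent of the outcome and the other covariates, the data reveal only the product of $p_l$ and the density of $X_l$.

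### 2.3 Proposed Solution

Impute the contribution $\theta_hX_h$ by the observable quantity $W_hb_h(X_h)$, where $b_h$ is a free function. Define the *hybrid residual*
$$\rho_B=Y-\sum_{h\in B}\theta_hX_h-\sum_{h\notin B}W_hb_h(X_h).$$
We seek $(\theta,b)$ such that $\mathbb E[W_B\,t(X_B)\rho_B]=0$ for all $|B|\le2$ and all functions $t$. Each term of these equations involves at most three covariates. One solution is $\theta=\theta_0$ with $b_h(x)=\theta_{0h}x/p_h(x)$.

Now take any solution, and let $\bar\rho_B=\mathbb E[\rho_B\mid X]$. The choice $t=X_j/p_B$ gives $\mathbb E[X_j\bar\rho_B]=0$ for $j\in B$. The imputations cancel in the combination
$$\sum_{l\ne j}\bar\rho_{\{j,l\}}-(L-2)\bar\rho_{\{j\}}=X^\top(\theta_0-\theta).$$
Hence $\mathbb E[XX^\top](\theta_0-\theta)=0$. Every solution satisfies the full-data normal equations, although we never learn those equations.

## 3 Main Model and Estimation

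### 3.1 Problem Setup

We have $N$ i.i.d. units. The outcome $Y$ and an optional vector $O$ are always observed, and $X_l$ is observed when $W_l=1$. Each $X_l$ may be a block of variables. We write $X_A$ for $(O,(X_l)_{l\in A})$ and $X$ for $X_{[L]}$.

**Assumption 1 (Self-censoring).** There are unknown constants $c_A\ge0$ and unknown functions $s_l$, bounded above and away from zero, such that for every $A\subseteq[L]$,
$$\mathbb P(W_A=1\mid X)=c_A\,s_A,\qquad s_A=\prod_{l\in A}s_l(X_l,O).$$
We normalize $\mathbb E[s_l]=1$.

The leading example is $W_l=W_l^{\rm des}W_l^{\rm rep}$. The *design* $W^{\rm des}$ is independent of everything else and has an arbitrary distribution, which may exclude complete units. The reporting decisions $W_l^{\rm rep}$ are independent given $X$, with probabilities $p_l(X_l,O)$. Only the product $W$ is recorded. Constant $s_l$ gives exogenous missingness with arbitrary patterns.

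Let $\mathcal A$ be a known nonempty family of subsets of $[L]$ that is closed under taking subsets.

**Assumption 2 (Regression model).** $\mathbb E[Y^2]<\infty$ and
$$\mathbb E[Y\mid X,W]=f_0(X)=\sum_{A\in\mathcal A}f_{0,A}(X_A),$$
with square-integrable components. In the *parametric case*, $f_{0,A}=\phi_A(X_A)^\top\theta_0$ for known square-integrable vectors $\phi_A$, and $\Sigma=\mathbb E[\phi\phi^\top]$ is nonsingular, where $\phi=\sum_A\phi_A$.

The model has *order* $d$ if all members of $\mathcal A$ have at most $d$ elements. Linear and additive regressions have order one. Let $\mathcal A_2$ and $\mathcal A_3$ consist of the unions of two and of three members of $\mathcal A$. Define
$$q_A=\mathbb P(W_A=1),\qquad Q_A=\{i:W_{iA}=1\},\qquad N_*=\min_{A\in\mathcal A_3}|Q_A|.$$

### 3.2 Hybrid Moment Conditions

Let $\mathbb E_A$ denote expectation given $W_A=1$, and put $\pi_A=\mathbb E[s_A]$. If $q_A>0$, then for $g=g(X_A)$,
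$$\pi_A\mathbb E_A[g]=\mathbb E[s_Ag],\qquad \pi_A\mathbb E_A[gY]=\mathbb E[s_Agf_0].\tag{1}$$

**Calibration.** The constants $\pi_A$ put the different subsamples on a common scale. They equal one when $|A|\le1$. For $|A|\ge2$, write $A=B\cup\{h\}$ with $h=\max A\notin B$, and consider the following equation in $z=z(X_h,O)$:
$$\mathbb E_A[z\,t]=\mathbb E_B[t]\quad\text{for all }t=t(X_B).\tag{2}$$
We will show that every solution satisfies $\mathbb E_{\{h\}}[z]=\gamma_A$, where $\gamma_A=\pi_A/\pi_B$.

**Imputation.** For each $D\subseteq A\in\mathcal A$, introduce a function $b_{A,D}(X_A)$. It represents component $A$ when the covariates in $D$ are imputed. The candidate regression function is $f=\sum_Ab_{A,\emptyset}$. The hybrid moment conditions are
$$m_B(b;t):=\pi_B\mathbb E_B[tY]-\sum_{A\in\mathcal A}\pi_{A\cup B}\,\mathbb E_{A\cup B}[t\,b_{A,A\setminus B}]=0\tag{3}$$
for all $B\in\mathcal A_2$ and all $t=t(X_B)$. All functions in (2) and (3) are square-integrable.

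### 3.3 Estimator

Consider the parametric case. For each $B\in\mathcal A_3$, choose a separable reproducing kernel Hilbert space (RKHS) $\mathcal H_B$ of functions of $X_B$, with a measurable kernel bounded by one. Both steps above are linear equations $Mz=y$, and in both we want a functional $\langle e,z\rangle$.

- For calibration, $z\in\mathcal H_{\{h\}}$ and $t\in\mathcal H_B$. We set $\langle t,Mz\rangle=\mathbb E_A[zt]$, $\langle t,y\rangle=\mathbb E_B[t]$, and $\langle e,z\rangle=\mathbb E_{\{h\}}[z]$.
- For imputation, $z=(\theta,(b_{A,D})_{D\ne\emptyset})$ with $b_{A,D}\in\mathcal H_A$ and $b_{A,\emptyset}=\phi_A^\top\theta$. The test function is $t=(t_B)_{B\in\mathcal A_2}$ with $t_B\in\mathcal H_B$. Using direct-sum norms, we set $\langle t,y-Mz\rangle=\sum_Bm_B(b;t_B)$ and $\langle e,z\rangle=u^\top\theta$ for a contrast $u$.

Replace each $\mathbb E_A$ by the average over $Q_A$. With $\lambda=N_*^{-1/2}$, define
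$$\hat z=\arg\min_z\|\hat Mz-\hat y\|^2+\lambda^2\|z\|^2,\qquad \hat t=\arg\min_t\|\hat M^*t-\hat e\|^2+\lambda\|t\|^2.\tag{4}$$
We first solve the calibration problems and set $\hat\gamma_A=\langle\hat e,\hat z\rangle$ and $\hat\pi_A=\hat\pi_B\hat\gamma_A$. We insert these constants in the imputation problem and take $\hat\theta$ from its solution $\hat z$. All these problems reduce to finite linear systems. The functions $\hat t$ are needed only for confidence intervals.

## 4 Theoretical Results

### 4.1 Identification

For $S\in\mathcal A$, let $\kappa_S=\sum_{T\in\mathcal A:\,T\supseteq S}(-1)^{|T\setminus S|}$.

**Theorem 1 (Identification).** *Suppose Assumptions 1 and 2 hold and $q_A>0$ for all $A\in\mathcal A_3$. Then the observed-data distribution determines the system (3), and this system has a solution. For every $b$, every $J\in\mathcal A$, and every square-integrable $\psi=\psi(X_J)$,*
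$$\mathbb E[\psi\,(f_0-f)]=\sum_{S\in\mathcal A}\kappa_S\,m_{J\cup S}\big(b;\psi/s_{J\cup S}\big).\tag{5}$$
*Consequently, every solution has $f=f_0$ almost surely. In the parametric case, $\theta_0$ is identified.*

Theorem 1 imposes no smoothness and no condition on the dependence among covariates beyond nonsingularity of $\Sigma$. For a model of order $d$, it uses sets of at most $3d$ covariates.

### 4.2 Limits of Identification

Call two models *indistinguishable* if they have the same observed-data distribution.

**Theorem 2 (Necessity).**

1. *Let $L\ge3$, and take any design under which some triple is never observed. There are indistinguishable linear regression models with this design that satisfy Assumptions 1 and 2 and have different slopes.*
2. *For every $d\ge1$, there are known features of order $d$ in $L=4d-1$ covariates and two indistinguishable models with different coefficients. Both satisfy Assumptions 1 and 2, with $q_A>0$ whenever $|A|\le3d-1$.*
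3. *Weaken Assumption 1 by allowing $s_A$ to be any function of $X_A$ that is bounded above and away from zero. For every $L\ge2$, there are known features of order one and two indistinguishable models with different coefficients. Both satisfy Assumption 2, with $q_A>0$ for all $A\ne[L]$.*

*In every example, the covariates take finitely many values and $\Sigma$ is nonsingular.*

Thus, for $L\ge3$, a design identifies linear regression for all covariate distributions and reporting probabilities if and only if it covers every triple. Part 2 shows that $3d$ is the best bound in terms of $d$ alone. It does not assert that every set in $\mathcal A_3$ is needed for every family $\mathcal A$.

### 4.3 Inferential Theory

**Assumption 3 (Regularity).** The model is parametric, and there is a constant $R\ge1$ such that:

1. $|Y|\le R$, $\|\phi_A\|\le R$, $1/R\le s_l\le R$, and $\lambda_{\min}(\Sigma)\ge1/R$.
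2. Whenever $B\in\mathcal A_3$, $A\in\mathcal A$, and $A\cup D\subseteq B$, the function $1/s_D$ and the coordinates of $\phi_A/s_D$ have $\mathcal H_B$-norm at most $R$.

The estimator does not use $R$. For categorical covariates and indicator kernels, part 2 follows from part 1 after enlarging $R$. For scalar covariates on bounded intervals, with polynomial features and no $O$, it holds for tensor-product Sobolev spaces if each $s_l$ has one square-integrable derivative.

**Theorem 3 (Convergence rate).**

1. *Under Assumptions 1–3, for every $\delta>0$ there is a constant $C$, depending only on $\delta$, $R$, $\mathcal A$, and the dimension of $\theta_0$, such that*
$$\mathbb P\big(N_*\ge1\ \text{ and }\ \|\hat\theta-\theta_0\|>CN_*^{-1/2}\big)\le\delta.$$
2. *For every design and every triple $T$, there is a family of linear regression models with covariates in $\{-1,0,1\}$ that satisfy Assumptions 1–3, with indicator kernels and common values of $R$ and $q_T$. Over this family, every estimator $\tilde\theta$ satisfies*
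$$\sup\,\mathbb P\big(\|\tilde\theta-\theta_0\|\ge c\min\{1,(Nq_T)^{-1/2}\}\big)\ge1/4,$$
*where $c>0$ is an absolute constant.*

For a fixed number of covariates, the least observed triple therefore sets the optimal rate for linear regression. The upper bound is uniform over designs and allows the operators $M$ to be arbitrarily ill-conditioned.

For confidence intervals, split the sample in half and compute (4) on the first half. Write $(\hat z^A,\hat t^A)$ for the solutions of the calibration problem for $A$, and $(\hat\theta,\hat b,\hat t)$ for those of the imputation problem. For $F\in\mathcal A_3$, define
$$g_F=\mathbf 1\{F\in\mathcal A_2\}\,\hat t_FY-\sum_{A\in\mathcal A,\ B\in\mathcal A_2:\ A\cup B=F}\hat t_B\,\hat b_{A,A\setminus B}.$$
Let the second half have $n$ units, and let $\check{\mathbb E}_A$ average over those with $W_A=1$. With $A=B\cup\{h\}$ as in (2), the debiased estimates are
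$$\check\gamma_A=\check{\mathbb E}_{\{h\}}[\hat z^A]+\check{\mathbb E}_B[\hat t^A]-\check{\mathbb E}_A[\hat z^A\hat t^A],\qquad \check\pi_A=\check\pi_B\check\gamma_A,$$
$$\check\theta_u=u^\top\hat\theta+\sum_{F\in\mathcal A_3}\check\pi_F\,\check{\mathbb E}_F[g_F].$$
For the standard error, put $I_A[g]=W_A(g-\mathbb E_A[g])/q_A$. Set $\zeta_A=0$ for $|A|\le1$, and
$$\zeta_A=\zeta_B+\frac{I_{\{h\}}[\hat z^A]+I_B[\hat t^A]-I_A[\hat z^A\hat t^A]}{\gamma_A},\qquad \varphi=\sum_{F\in\mathcal A_3}\pi_F\big(I_F[g_F]+\mathbb E_F[g_F]\,\zeta_F\big).$$
Let $\check\sigma^2$ be the second-half average of $\varphi^2$, with all population constants replaced by their second-half estimates.

**Theorem 4 (Asymptotic normality).** *Fix a distribution satisfying Assumptions 1–3, with $q_A>0$ on $\mathcal A_3$ and $\operatorname{Var}(Y\mid X,W)\ge\sigma_0^2>0$. For every $u\ne0$, as $N\to\infty$,*
$$\sqrt n\,(\check\theta_u-u^\top\theta_0)/\check\sigma\xrightarrow{d}\mathcal N(0,1),$$
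*and both $\check\sigma$ and $1/\check\sigma$ are bounded in probability.*

Theorem 4 does not require the imputations to converge. It is pointwise in the distribution, whereas Theorem 3 is uniform.

## 5 Logistic and Poisson Regression

These models have interactions of order $L$, so Theorem 1 would call for complete units. Their multiplicative structure permits a different cancellation.

Let $\eta_0=\alpha_0+\theta_0^\top X$ be the linear index. Put $U=1-Y$ for logistic regression and $U=1$ for Poisson regression. In both cases, $\mathbb E[Y-U\exp(\eta_0)\mid X]=0$.

**Assumption 4.** There are known constants $R\ge1$ and $1\le k\le L$ such that:

1. $Y$ given $X\in[-1,1]^L$ follows a logistic or Poisson regression. Moreover, $|\alpha_0|+\|\theta_0\|_1\le R$, and $\theta_0$ has at most $k$ nonzero entries.
2. Given $(X,Y)$, the $W_l$ are independent with unknown probabilities $p_l(X_l)$.
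3. $\|1/p_l\|_{\mathcal H}\le R$ for a known separable RKHS $\mathcal H$ on $[-1,1]$. Its kernel $\mathsf K$ is measurable and bounded by one, and multiplication by $x$ has operator norm at most $R$ on $\mathcal H$.
4. The second-moment matrix of $(1,X)$ has smallest eigenvalue $\mu>0$.

The choice $k=L$ imposes no sparsity. The first-order Sobolev space, suitably normed, is an admissible $\mathcal H$.

A *candidate* is a triple $z=(\alpha,\theta,b)$ with $|\alpha|+\|\theta\|_1\le R$ and $\sum_l\|b_l\|_{\mathcal H}\le R\exp(R^2)$, such that at most $k$ of the numbers $\omega_l=|\theta_l|+\|b_l\|_{\mathcal H}$ are nonzero. Write $\omega_S=\prod_{l\in S}\omega_l$ and $\mathsf K_B=\bigotimes_{l\in B}\mathsf K(X_l,\cdot)$. Define
$$m_B(z)=\mathbb E\Big[W_B\mathsf K_B\Big\{Y-U\exp\Big(\alpha+\sum_{l\in B}\theta_lX_l\Big)\prod_{l\notin B}\big(1+W_lb_l(X_l)\big)\Big\}\Big],$$
$$\mathcal D(z)^2=\max_{|F|\le2}\ \sum_{S\subseteq[L]\setminus F}\omega_S\,\|m_{F\cup S}(z)\|^2.$$
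Let $\hat m_B$ and $\hat{\mathcal D}$ be their sample analogues.

**Theorem 5 (Polynomial sample complexity).** *Suppose Assumption 4 holds. Let $\delta\in(0,1)$ and $\varepsilon=\sqrt{\log(12L/\delta)/N}\le1$. There is a constant $C$, depending only on $R$, such that with probability at least $1-\delta$, $\inf_z\hat{\mathcal D}(z)\le C\varepsilon$ and every candidate satisfies*
$$\|(\alpha,\theta)-(\alpha_0,\theta_0)\|_2\le C\mu^{-1}k^{3/2}\big(\hat{\mathcal D}(z)+\varepsilon\big).\tag{6}$$
*In particular, any candidate within $\varepsilon$ of the infimum has error $O(\mu^{-1}k^{3/2}\varepsilon)$. Given the kernel values and the values and norms of the $b_l$, the criterion $\hat{\mathcal D}(z)$ can be evaluated in $O(N^2L^3)$ operations.*

For fixed $R$, accuracy $\Delta\le1$ thus requires at most of order $k^3\log(12L/\delta)/(\mu\Delta)^2$ units. When $L$ is large, such a sample may contain no complete unit. The criterion is nonconvex, and we do not prove that it can be minimized in polynomial time. However, (6) applies to the output of any search procedure.

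## 6 Conclusion

For a correctly specified regression, robustness to selection on the covariates does not require complete cases. Under product-form self-censoring, a model of order $d$ needs overlap of order $3d$, compared with $2d$ under exogenous missingness. Neither this order nor the product form can be dropped in general. Semiparametric efficiency and a polynomial-time algorithm for Section 5 remain open.

## References

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara (2022): "Inference on strongly identified functionals of weakly identified functions," arXiv:2208.08291.

Berrett, T. B. (2024): "Efficient estimation with incomplete data via generalised ANOVA decompositions," arXiv:2409.05729.

Brown, C. H. (1990): "Protecting against nonrandomly missing data in longitudinal studies," *Biometrics*, 46.

Caramanis, C., A. Kalavasis, and A. Kouridakis (2026): "Statistical obstructions and algorithms in learning with partial missingness," arXiv:2612.36050.

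Choudhury, J. R., K. A. Verchand, R. J. Samworth, and A. Pananjady (2026): "Assumption-lean logistic regression with missing covariates," arXiv:2610.07292.

Duan, J., and M. Pelger (2026): "Imputation-powered inference for missing covariates," working paper, Stanford University.

Goel, S., D. M. Kane, and A. R. Klivans (2019): "Learning Ising models with independent failures," arXiv:1902.04728.

Kuo, F. Y., I. H. Sloan, G. W. Wasilkowski, and H. Woźniakowski (2010): "On decompositions of multivariate functions," *Mathematics of Computation*, 79.

Li, W., W. Miao, and E. Tchetgen Tchetgen (2023): "Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution," *Journal of the Royal Statistical Society B*, 85.

Li, Y., W. Miao, I. Shpitser, and E. Tchetgen Tchetgen (2023): "A self-censoring model for multivariate nonignorable nonmonotone missing data," *Biometrics*, 79.

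Little, R. J. A. (1992): "Regression with missing X's: A review," *Journal of the American Statistical Association*, 87.

Mohan, K., F. Thoemmes, and J. Pearl (2018): "Estimation with incomplete data: The linear case," *IJCAI*.

Muandet, K., W. Jitkrittum, and J. Kübler (2020): "Kernel conditional moment test via maximum moment restriction," *UAI*.

Pinelis, I. F., and A. I. Sakhanenko (1986): "Remarks on inequalities for large deviation probabilities," *Theory of Probability and Its Applications*, 30.

Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994): "Estimation of regression coefficients when some regressors are not always observed," *Journal of the American Statistical Association*, 89.

Santos, A. (2011): "Instrumental variable methods for recovering continuous linear functionals," *Journal of Econometrics*, 161.

Severini, T. A., and G. Tripathi (2012): "Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors," *Journal of Econometrics*, 170.

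Xu, Q., L. Testa, J. Lei, and K. Roeder (2025, revised 2026): "Towards efficient inference under nonmonotone missingness with general imputation," arXiv:2509.24158.

Zhao, S., and E. Candès (2025): "Imputation-powered inference," arXiv:2509.13778.

## Appendix

### A.1 Proof of Theorem 1

By (1) and the bounds on $s_l$, a function of $X_A$ with $A\in\mathcal A_3$ is square-integrable under $\mathbb E$ if and only if it is under $\mathbb E_A$. The function spaces in (2) and (3) are therefore determined by the observed data.

**Calibration.** Put $z_0=\gamma_A/s_h$ and $t_0=\pi_A/s_B$. By (1), for all $t$ and $z$,
$$\mathbb E_A[z_0t]=\mathbb E_B[t],\qquad \mathbb E_A[zt_0]=\mathbb E_{\{h\}}[z].\tag{A.1}$$
Thus (2) is solvable, and every solution has $\mathbb E_{\{h\}}[z]=\mathbb E_B[t_0]=\gamma_A$. Induction on $|A|$ identifies $\pi_A$ for all $A\in\mathcal A_3$, and hence the system (3).

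**Existence.** Since $s_{A\cup B}=s_Bs_{A\setminus B}$, equation (1) gives
$$m_B(b;t)=\mathbb E[s_B\,t\,\bar\rho_B],\qquad \bar\rho_B=f_0-\sum_{A\in\mathcal A}s_{A\setminus B}\,b_{A,A\setminus B}.\tag{A.2}$$
Therefore $b_{A,D}=f_{0,A}/s_D$ solves (3).

**Cancellation.** Fix $A\in\mathcal A$ and any function $H$ on the subsets of $A$. Then
$$\sum_{S\in\mathcal A}\kappa_SH(S\cap A)=\sum_{T\in\mathcal A}\sum_{S\subseteq T}(-1)^{|T\setminus S|}H(S\cap A)=\sum_{T\subseteq A}\sum_{S\subseteq T}(-1)^{|T\setminus S|}H(S)=H(A).$$
The second equality holds because the inner sum vanishes when $T$ has an element outside $A$. The third is Möbius inversion.

Constant $H$ gives $\sum_S\kappa_S=1$. Next take $H(S')=s_Db_{A,D}$ with $D=A\setminus(J\cup S')$, so that $H(A)=b_{A,\emptyset}$. Summing over $A$ yields
$$\sum_{S\in\mathcal A}\kappa_S\,\bar\rho_{J\cup S}=f_0-f.$$
Multiply by $\psi$, take expectations, and use (A.2). This proves (5).

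If $b$ solves (3), apply (5) with $\psi=f_{0,J}-b_{J,\emptyset}$ and sum over $J$ to obtain $\mathbb E[(f_0-f)^2]=0$. Finally, an indistinguishable parametric model with coefficient $\theta'$ supplies a solution with $f=\phi^\top\theta'$. Nonsingularity of $\Sigma$ gives $\theta'=\theta_0$. ∎

### A.2 Proof of Theorem 2

By inclusion–exclusion over supersets, the observed-data distribution is determined by the measures
$$\mathbb P(W_B=1,\ X_B\in\cdot,\ Y\in\cdot),\qquad B\subseteq[L].\tag{A.3}$$
In all constructions, $W$ is independent of $Y$ given $X$.

**Part 1.** Relabel the triple as $(X_1,X_2,X_3)=(a,x,c)$, with $a,c\in\{\pm1\}$ and $x\in\{-1,0,1\}$. The other covariates are independent uniform signs. For $m\in[1/3,2/3]$, put $\nu_m(0)=1-m$, $\nu_m(\pm1)=m/2$, and
$$\theta_1=\frac{10-m}{100-2m},\qquad \theta_2=\frac8{100-2m}.$$
These satisfy $\theta_1+m\theta_2/10=\theta_2+\theta_1/5=1/10$. Give $(a,x,c)$ the probability mass function
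$$\frac{\nu_m(x)}4\Big[1+\frac{(a+c)x}{10}-\frac{\theta_2}{10\,\theta_1}\,ac\,(x^2-m)\Big].$$
The bracket exceeds $0.7$. Let $Y\in\{\pm1\}$ have conditional mean $\theta_1(a+c)+\theta_2x$, which is below $0.3$ in absolute value. Summing over $c$, or over $x$, gives
$$\mathbb P(a,x,y)=\frac{\nu_m(x)}4\Big[1+\frac{ax+y(a+x)}{10}\Big],\qquad \mathbb P(a,c,y)=\frac18\Big[1+\frac{y(a+c)}{10}\Big].$$
The formula for $(c,x,y)$ follows by symmetry.

Take reporting probabilities $p_2(x)=1/(8\nu_m(x))\in[3/16,3/4]$ and $p_l=1$ for $l\ne2$. Condition on any value of the design that omits a member of the triple. The measures (A.3) are then free of $m$, because $p_2\nu_m=1/8$. However, $\theta_2$ is strictly increasing in $m$.

Finally, all covariates have mean zero and variance at least $1/3$. The only nonzero covariances are $\mathbb E[ax]=\mathbb E[cx]=m/10$. Hence $\Sigma$ is uniformly nonsingular, with or without an intercept.

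For the other two parts, we use the following reduction.

**Lemma A.1.** *Let $\mathbb Q_0$ and $\mathbb Q_1$ be covariate distributions with finite support. Let $v$ be a function of order $d$ that vanishes almost surely under $\mathbb Q_0$ but not under $\mathbb Q_1$. Suppose their marginals satisfy $\mathbb Q_{1,B}=r_B\mathbb Q_{0,B}$ with $r_B>0$ for all $B$ in some family.*

*After appending a common label $\ell\in\{1,2,3\}$ to every covariate, there are two regressions $P$ and $P'$ with the same features of order $d$, nonsingular $\Sigma$, and different coefficients. For $B$ in the family, the likelihood ratio of $(X_B,Y)$ under $P'$ relative to $P$ is $r_B$, $1/r_B$, or $1$, according as $\ell=1$, $2$, or $3$.*

*Proof.* Draw $\ell$ uniformly. For the three labels, draw the covariates from $(\mathbb Q_0,\mathbb Q_1,\mathbb Q_0)$ under $P$ and from $(\mathbb Q_1,\mathbb Q_0,\mathbb Q_0)$ under $P'$. Put $Y=\mathbf 1\{\ell=3\}$ and use the features
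$$\phi_j=v\,\mathbf 1\{\ell=j\}+\mathbf 1\{\ell=3\},\qquad j=1,2.$$
Then $Y=\phi_1$ under $P$ and $Y=\phi_2$ under $P'$. Under both, $Y$ and $\phi_1-\phi_2$ are nonzero with disjoint supports, so $\Sigma$ is nonsingular. The likelihood ratios are immediate. ∎

**Part 2.** Partition the covariates into groups $G_1,G_2,G_3$ of sizes $d$, $2d-1$, and $d$. For $l\in G_2$, draw $\tau_l\in\{-\eta,1+\eta\}$ independently, with mean zero under $\mathbb Q_0$ and mean one under $\mathbb Q_1$. Write $\tau_S=\prod_{l\in S}\tau_l$. Let $h_0$ and $h_1$ be the averages of $\tau_S$ and of $\prod_{l\in S}(1-\tau_l)$ over the $d$-subsets $S$ of $G_2$.

At $\eta=0$, at least $d$ of the $\tau_l$ are equal, so $h_0+h_1>0$ for every configuration. Fix $\eta>0$ small enough to preserve this inequality, and then take $\epsilon>0$ small.

Draw a uniform $d$-subset $S\subseteq G_2$, independently of $\tau$. Given $(\tau,S)$, generate $(a,x,c)$ as follows.

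- With probability $(1-\epsilon\tau_S)/2$, let $a=x=c$ be a uniform sign.
- Otherwise, let $x=0$ and let $a$ be a uniform sign. Under $\mathbb Q_0$, set $c=-a$. Under $\mathbb Q_1$, set $c=a$ with probability $\epsilon(h_0+h_1)/(1+\epsilon\tau_S)$, and $c=-a$ otherwise.

Given $(\tau,S)$, each of $a$ and $c$ is uniform. The conditional laws of $(a,x)$ and of $(c,x)$ depend only on $\tau_S$ and agree under $\mathbb Q_0$ and $\mathbb Q_1$. Averaging over $S$ gives
$$\mathbb E_{\mathbb Q_0}[ac\mid\tau]=-\epsilon h_0,\qquad \mathbb E_{\mathbb Q_1}[ac\mid\tau]=\epsilon h_1.\tag{A.4}$$

We encode these variables by standard additive secret sharing. A value in $\{-1,0,1\}$ is split into $d$ shares, drawn uniformly subject to summing to that value modulo 3. Any proper subset of the shares is uniform and independent of the value. Using independent randomness, share $a$ among $G_1$, share $c$ among $G_3$, and share $x_{S'}=x\mathbf 1\{S'=S\}$ among each $d$-subset $S'\subseteq G_2$. Covariate $l$ consists of its shares and, if $l\in G_2$, of $\tau_l$.

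The function $v=a+c-2\sum_{S'}x_{S'}$ has order $d$. It vanishes under $\mathbb Q_0$ but not under $\mathbb Q_1$.

Let $|B|\le3d-1$. We claim that the law of $X_B$ given $(\tau_l)_{l\in B\cap G_2}$ is the same under $\mathbb Q_0$ and $\mathbb Q_1$. It suffices to consider the values whose shares all lie in $B$.

- Suppose $G_1\cup G_3\subseteq B$. Then $|B\cap G_2|\le d-1$, so only $(a,c)$ is recoverable. Each monomial in (A.4) contains an independent mean-zero factor indexed outside $B$. Hence $(a,c)$ is conditionally uniform under both laws.
- Suppose $G_3\not\subseteq B$; the case $G_1\not\subseteq B$ is symmetric. Condition also on $S$. If $S\subseteq B$, the recoverable values are functions of $(a,x)$, whose conditional laws agree. If $S\not\subseteq B$, every recoverable $x_{S'}$ is zero and $a$ is uniform.

This proves the claim. Thus $r_B=\prod_{l\in B}r_l$, where $r_l$ is the likelihood ratio of $\tau_l$ for $l\in G_2$ and equals one otherwise. The likelihood ratios in Lemma A.1 therefore have the form $\prod_{l\in B}\tilde r_l(X_l)$.

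Let the design be a uniform subset of size $3d-1$. For a small constant $p>0$, use reporting probabilities $p\,\tilde r_l$ under $P$ and $p$ under $P'$. The measures (A.3) agree.

**Part 3.** Let $v=\sum_lX_l$, and let $\mathbb Q_0$ be uniform on $\{x\in\{-1,0,1\}^L:v=0\}$. Obtain $\mathbb Q_1$ by mixing in mass $\epsilon$ at $(1,0,\dots,0)$. Every proper subvector of this point extends to a point with $v=0$. Hence $r_B$ exists for $B\ne[L]$ and tends to one as $\epsilon\to0$. Apply Lemma A.1, and call its likelihood ratios $\tilde r_B$.

Under $P'$, let the observed set be uniform over the proper subsets of $[L]$ and independent of the data. Put $c_B=P'(W_B=1)$. Under $P$, let the observed set equal $B\ne[L]$ with conditional probability
$$\sum_{B\subseteq T\subsetneq[L]}(-1)^{|T\setminus B|}\,c_T\,\tilde r_T(X_T).$$
These numbers sum to one and are positive for small $\epsilon$. Möbius inversion gives $P(W_B=1\mid X)=c_B\tilde r_B(X_B)$, so the measures (A.3) agree. ∎

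### A.3 Proof of Theorem 3

We first record standard Tikhonov bounds in the form we need.

**Lemma A.2.** *Suppose $Mz_0=y$ and $M^*t_0=e$. Suppose $\hat M$, $\hat y$, and $\hat e$ are within $K\lambda$ of $M$, $y$, and $e$ in norm, and define $\hat z,\hat t$ by (4).*

1. *For a constant $C$ depending only on $K$, $\|z_0\|$, and $\|t_0\|$,*
$$\|\hat z\|\le C,\qquad \|M\hat z-y\|\le C\lambda,\qquad |\langle\hat e,\hat z\rangle-\langle e,z_0\rangle|\le C\lambda.$$
2. *Suppose $(M,y,e)$ is fixed, $\lambda=o_p(1)$, and $K=O_p(1)$. Then $\hat t$ converges in probability to the minimum-norm solution $t^\dagger$ of $M^*t=e$, and*
$$\langle e,\hat z\rangle+\langle\hat t,y-M\hat z\rangle-\langle e,z_0\rangle=o_p(\lambda).$$

*Proof.* Put $C_0=(K+1)(1+\|z_0\|)$. Comparing the objective at $\hat z$ and at $z_0$ gives $\|\hat z\|\le C_0$ and $\|\hat M\hat z-\hat y\|\le C_0\lambda$. Thus $\|M\hat z-y\|\le\{C_0+K(1+C_0)\}\lambda$. Part 1 follows from
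$$\langle\hat e,\hat z\rangle-\langle e,z_0\rangle=\langle\hat e-e,\hat z\rangle+\langle t_0,M\hat z-y\rangle.$$

For part 2, comparison with $t^\dagger$ gives $\|\hat t\|^2\le\|t^\dagger\|^2+O_p(\lambda)$ and $\|M^*(\hat t-t^\dagger)\|=o_p(1)$. For every $z$,
$$|\langle t^\dagger,\hat t-t^\dagger\rangle|\le\|z\|\,\|M^*(\hat t-t^\dagger)\|+\|t^\dagger-Mz\|\,\|\hat t-t^\dagger\|.$$
Since $t^\dagger$ lies in the closure of the range of $M$, the left side is $o_p(1)$. Consequently,
$$\|\hat t-t^\dagger\|^2=\|\hat t\|^2-\|t^\dagger\|^2-2\langle t^\dagger,\hat t-t^\dagger\rangle\le o_p(1).$$
The last expression in the lemma equals $\langle\hat t-t^\dagger,y-M\hat z\rangle$, which is $o_p(\lambda)$ by part 1. ∎

**Upper bound.** Every sample quantity in (4) is built from finitely many averages over sets $Q_A$ of bounded Hilbert-space-valued variables. These variables are tensor products of kernel features, possibly multiplied by $Y$ or by a feature coordinate. Given $Q_A$, they are i.i.d. with the law underlying $\mathbb E_A$. The mean squared error of each average is therefore at most a constant divided by $|Q_A|$. By Markov's inequality and a union bound, all errors are at most $K\lambda$ outside an event of probability $\delta$.

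Equation (A.1) and Assumption 3 allow us to apply Lemma A.2 to each calibration problem. Since $\lambda\le1$, we obtain $|\hat\pi_A-\pi_A|\le C\lambda$. Hence $\hat M$ and $\hat y$ in the imputation problem also have errors at most $C\lambda$.

For that problem, take
$$z_0=\big(\theta_0,(\phi_A^\top\theta_0/s_D)_{A,D}\big),\qquad t_{0,B}=\sum_{J,S\in\mathcal A:\ J\cup S=B}\kappa_S\,u^\top\Sigma^{-1}\phi_J/s_B.$$
Both have bounded norm. Equation (A.2) gives $Mz_0=y$. Equation (5) gives $\langle t_0,M(z_0-z)\rangle=u^\top(\theta_0-\theta)$ for every $z$, so $M^*t_0=e$. Apply Lemma A.2 with $u$ equal to each coordinate vector.

**Lower bound.** Use the family from Part 1 of Section A.2 on the triple $T$, and reveal the design to the estimator. Here $q_T=\frac38\,\mathbb P(W_T^{\rm des}=1)$ for every $m$.

Units with $W_T^{\rm des}=0$ carry no information about $m$. For the other units, the mass function of $(a,x,c,Y,W_2^{\rm rep})$ is bounded below and Lipschitz in $m$. The Kullback–Leibler divergence between the samples at $m$ and $m'$ is therefore at most $CNq_T(m-m')^2$.

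Choose $|m-m'|$ to be a small absolute multiple of $\min\{1,(Nq_T)^{-1/2}\}$. By Pinsker's inequality, the total variation distance is at most $1/2$, so every test errs with probability at least $1/4$ under one of the two models. Since $d\theta_2/dm$ is bounded away from zero, the claim follows. ∎

### A.4 Proof of Theorem 4

The preceding proof verifies the conditions of Lemma A.2, with $\lambda=O_p(n^{-1/2})$. All fitted functions have supremum norm $O_p(1)$, because the kernels are bounded. Condition on the first half of the sample. For each function $g$ that is averaged over the second half,
$$\check{\mathbb E}_A[g]-\mathbb E_A[g]=\mathbb P_nI_A[g]+O_p(n^{-1}),\tag{A.5}$$
where $\mathbb P_n$ denotes the second-half average.

Apply Lemma A.2(2) to the calibration problems, and use (A.5) and induction on $|A|$. This gives
$$\check\pi_A-\pi_A=\pi_A\,\mathbb P_n\zeta_A+o_p(n^{-1/2}).$$
The same lemma for the imputation problem gives
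$$u^\top\hat\theta+\sum_F\pi_F\mathbb E_F[g_F]=u^\top\theta_0+o_p(n^{-1/2}).$$
Combining these expansions yields $\check\theta_u-u^\top\theta_0=\mathbb P_n\varphi+o_p(n^{-1/2})$.

We next bound the variance from below. The variables $\zeta_F$ do not involve $Y$. Thus $\varphi$ equals $HY$ plus a function of $(X,W)$, where
$$H=\sum_{B\in\mathcal A_2}\pi_BW_B\hat t_B/q_B.$$
It follows that $\operatorname{Var}(\varphi)\ge\sigma_0^2\,\mathbb E[H^2]$. Put $z_u=(u,(\phi_A^\top u/s_D)_{A,D})$. Since $\mathbb E[\pi_BW_B/q_B\mid X]=s_B$,
$$\mathbb E[H\,\phi^\top u]=\langle\hat t,Mz_u\rangle\xrightarrow{p}\langle e,z_u\rangle=\|u\|^2.$$
By Cauchy–Schwarz, $\mathbb E[H^2]\ge\|u\|^4/(u^\top\Sigma u)-o_p(1)$.

Given the first half, $\varphi$ therefore has mean zero, supremum norm $O_p(1)$, and variance bounded below with probability tending to one. The Berry–Esseen theorem gives the normal limit for $\sqrt n\,\mathbb P_n\varphi/\sqrt{\operatorname{Var}(\varphi)}$. Replacing the finitely many constants in $\varphi$ by their estimates changes it by $o_p(1)$ uniformly. Conditional Chebyshev's inequality then gives $\check\sigma^2-\operatorname{Var}(\varphi)=o_p(1)$, which completes the proof. ∎

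### A.5 Proof of Theorem 5

Throughout, $C$ depends only on $R$. Multiplication by $\exp(\theta_lx)$ has operator norm at most $\exp(R|\theta_l|)$ on $\mathcal H$. Its distance from the identity is at most $\exp(R|\theta_l|)-1$.

**Step 1: The truth is a candidate.** Put $b_{0l}=(\exp(\theta_{0l}x)-1)/p_l$. The operator bounds show that $z_0=(\alpha_0,\theta_0,b_0)$ is a candidate. We have $\mathbb E[1+W_lb_{0l}\mid X,Y]=\exp(\theta_{0l}X_l)$. Conditional independence therefore gives $m_B(z_0)=0$ for every $B$, so $\mathcal D(z_0)=0$.

**Step 2: Cancellation.** Fix a candidate with index $\eta=\alpha+\theta^\top X$. Define
$$\chi_l=\exp(\theta_lX_l),\qquad \beta_l=1+p_lb_l,\qquad g_l=1-\beta_l/\chi_l,$$
and let set subscripts denote products. Put $\bar\rho_B=Y-U\exp(\alpha)\chi_B\beta_{B^c}$. Then $\langle m_B(z),t\rangle=\mathbb E[p_B\,t\,\bar\rho_B]$.

For $|J|\le1$, we claim that
$$Y-U\exp(\eta)=\bar\rho_J+\sum_{l\notin J}\ \sum_{S\subseteq[l-1]\setminus J}g_S\big(\bar\rho_{J\cup S\cup\{l\}}-\bar\rho_{J\cup S}\big).\tag{A.6}$$
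Indeed, $\beta_h+g_h\chi_h=\chi_h$, so the inner sum equals
$$-U\exp(\alpha)\,\chi_J\,(\chi_l-\beta_l)\prod_{h<l,\ h\notin J}\chi_h\prod_{h>l,\ h\notin J}\beta_h.$$
These terms telescope to $-U\exp(\alpha)\chi_J(\chi_{J^c}-\beta_{J^c})$, which proves (A.6). The term for $l$ vanishes if $\omega_l=0$, so at most $k$ values of $l$ contribute.

**Step 3: The criterion controls the full-data score.** With $X_0=1$, define $\Psi_j=\mathbb E[X_j(Y-U\exp(\eta))]$ for $0\le j\le L$. Take $J=\{j\}\setminus\{0\}$, multiply (A.6) by $X_j$, and take expectations. Each term is an inner product of some $m_B(z)$ with a tensor product of the functions $x/p_j$, $1/p_l$, and $g_h/p_h$. The first two have norm at most $R^2$, and
$$\|g_h/p_h\|_{\mathcal H}=\big\|(1-\exp(-\theta_hx))/p_h-\exp(-\theta_hx)\,b_h\big\|_{\mathcal H}\le C_1\omega_h,$$
where $C_1=R^2\exp(R^2)$. For $|F|\le2$, Cauchy–Schwarz gives
$$\sum_{S\subseteq F^c}C_1^{|S|}\omega_S\|m_{F\cup S}(z)\|\le\prod_h(1+C_1^2\omega_h)^{1/2}\,\mathcal D(z)\le C\,\mathcal D(z).$$
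Using this bound with $F=J$ and $F=J\cup\{l\}$, we obtain
$$\max_j|\Psi_j|\le Ck\,\mathcal D(z).\tag{A.7}$$

**Step 4: Uniform concentration.** We use the inequality of Pinelis and Sakhanenko (1986). Let $\xi_i$ be i.i.d. and centered in a separable Hilbert space, with $\mathbb E\|\xi_i\|^r\le r!K^r/2$ for all integers $r\ge2$. Then
$$\mathbb P\Big(\Big\|\frac1N\sum_i\xi_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{Nt^2}{2K^2+2Kt}\Big).$$
In particular, the average has norm at most $2K(\sqrt{x/N}+x/N)$ with probability at least $1-2\exp(-x)$.

Let $\Delta_A^Y$ and $\Delta_A^U$ be the centered sample averages of $YW_A\mathsf K_A$ and $UW_A\mathsf K_A$. The moment condition holds with $K$ depending only on $R$, because $\|\mathsf K_A\|\le1$, $0\le U\le1$, and $\mathbb E\exp(Y)\le C$. Apply the inequality with $x=(1+|A|)\log(12L/\delta)$. Since $\sum_AL^{-|A|}<3$, with probability at least $1-\delta$,
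$$\|\Delta_A^Y\|+\|\Delta_A^U\|\le C\,2^{|A|}\varepsilon\qquad\text{for all }A\subseteq[L].$$

Expanding the product in $m_B$ gives
$$\langle\hat m_B(z)-m_B(z),t\rangle=\langle\Delta_B^Y,t\rangle-\exp(\alpha)\sum_{S\subseteq B^c}\Big\langle\Delta^U_{B\cup S},\ (\chi_Bt)\otimes\bigotimes_{l\in S}b_l\Big\rangle.$$
We have $\|\chi_Bt\|\le\exp(R^2)\|t\|$ and $\prod_l(1+2\|b_l\|_{\mathcal H})\le C$. Thus $\|\hat m_B(z)-m_B(z)\|\le C2^{|B|}\varepsilon$ for all $B$ and all candidates. Since $\sum_S4^{|S|}\omega_S\le C$, the triangle inequality gives
$$\sup_z|\hat{\mathcal D}(z)-\mathcal D(z)|\le C\varepsilon.\tag{A.8}$$
In particular, $\hat{\mathcal D}(z_0)\le C\varepsilon$.

**Step 5: Parameter error.** Let $v=(\alpha,\theta)-(\alpha_0,\theta_0)$, which has at most $2k+1$ nonzero entries. Both indices lie in $[-R,R]$, and $\mathbb E[U\mid X]\ge1/(1+\exp R)$. Therefore
$$\frac{\mu}{C}\|v\|_2^2\le\mathbb E\big[U(\exp\eta-\exp\eta_0)(\eta-\eta_0)\big]=-v^\top\Psi\le\sqrt{2k+1}\,\|v\|_2\max_j|\Psi_j|.$$
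Together with (A.7) and (A.8), this proves (6).

**Step 6: Evaluation.** Fix $F$. The contribution of one unit to $(\sqrt{\omega_S}\,\hat m_{F\cup S})_S$ is a difference of two elementary tensors in
$$\bigotimes_{l\in F}\mathcal H\ \otimes\ \bigotimes_{l\notin F}(\mathbb R\oplus\mathcal H).$$
For $l\notin F$, their factors are $(1,\sqrt{\omega_l}\,W_l\mathsf K(X_l,\cdot))$ and $(1+W_lb_l(X_l),\sqrt{\omega_l}\,W_l\chi_l\mathsf K(X_l,\cdot))$. The squared norm of the sample average is therefore a sum of $4N^2$ products, each with $O(L)$ factors. There are $O(L^2)$ choices of $F$. ∎
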